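# Iteration Lower Bounds for Spectral and Newton-type Methods in Sparse Correlation Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse correlation estimator of Cui, Leng and Sun is computed by an accelerated dual gradient method, at one eigendecomposition per iteration. We ask how far this count can be reduced by methods assembled from matrix products, spectral functions and entrywise functions. Error is measured relative to the distance from the soft-thresholded matrix to the estimator. The threshold is at most 1/200 and the eigenvalue floor at most 1/10. If Newton systems may be solved exactly, as in semismooth Newton and interior-point methods, halving the error in dimension $p$ still takes $\Omega(p^{1/5})$ rounds in the worst case. Relative error $\zeta\le p^{-2}$ takes $\Omega(\min\{p,p^{1/3}\log^{2/3}(1/\zeta)\})$ rounds. Without Newton systems, the worst-case count for $\zeta\le 1/2$ is $\Theta(\min\{p,\sqrt p/\zeta\})$ over inputs whose thresholded matrix is within Frobenius distance $\sqrt p$ of the identity.

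Keywords: Accelerated proximal gradient; Correlation matrix; Interior-point method; Lower bound; Newton method.

## 1. Introduction

Thresholding a sample correlation matrix makes it sparse but may make it indefinite. Xue et al. (2012), Liu et al. (2014) and Cui et al. (2016) therefore combined an $\ell_1$ penalty with an eigenvalue constraint. The first two papers solved the resulting program by the alternating direction method of multipliers (ADMM). Cui et al. (2016), who called their estimator SEC, applied the accelerated proximal gradient algorithm (APG) to the dual. They obtained the rate $O(1/k^2)$ after $k$ iterations and pointed out that it is optimal for black-box convex problems.

Black-box lower bounds are available for gradient oracles (Nesterov (2004)), proximal oracles (Woodworth and Srebro (2016)), linear constraints (Ouyang and Xu (2021)) and Hessian oracles (Arjevani et al. (2019)). They do not apply to SEC, because their proofs choose the objective or the constraints adversarially. In SEC the loss, the penalty and the cone are known. Moreover, Qi and Sun (2006) gave a quadratically convergent Newton method for the unpenalized nearest correlation matrix problem. One might hope that a few Newton steps always suffice for SEC as well.

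For interior-point methods in linear programming, Todd and Ye (1996) proved a cube-root lower bound on the number of iterations that reduce the duality gap by a constant factor. Deza et al. (2008) and Allamigeon et al. (2018) constructed difficult central paths. These results concern methods tied to the central path, and they also choose the constraints freely.

In this paper we prove lower bounds for SEC itself, in both its plain and adaptive versions. The main result is that polynomially many rounds are needed to halve the error, even when a round may solve arbitrarily many Newton systems and the iterates need not follow any path. For methods without Newton systems we determine the order of the worst-case count in both dimension and accuracy. The bounds hold for the classes of methods defined in Section 3.

Our tools come from graph isomorphism testing. A round without Newton systems is the walk refinement of Lichter et al. (2019), who proved that it stabilizes after $\Theta(p)$ rounds in the worst case. Our groups of four variables are a form of the gadget of Cai et al. (1992); see also Fuhlbrück et al. (2021). Qian and Morris (2026) showed that the solution of a semidefinite program is constant on the stable classes of a related refinement. These results concern which entries can be distinguished. We need the undistinguished part to carry a large share of the error, and we need this to survive linear solves.

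Section 2 recalls the estimator and Section 3 defines the methods. Section 4 states the results, Section 5 gives the hard examples and Section 6 concludes. The proofs are in the appendix.

## 2. The Estimator and Its Dual

Let $C$ be a sample correlation matrix. The SEC estimator is

$$\hat R=\arg\min_R\ \tfrac12\|R-C\|_F^2+\rho|W\circ R|_1\quad\text{s.t. } R_{ii}=1,\quad R_{ij}=0 \text{ on }\Omega_0,\quad R\succeq\varepsilon I, \tag{1}$$

where $\circ$ is the Hadamard product. In the plain version $W_{ij}=1$ and $\Omega_0$ is empty, and we put $\tau=\rho$. In the adaptive version $\Omega_0=\{(i,j):|C_{ij}|<\delta\}$ and $W_{ij}=1/|C_{ij}|$ elsewhere, and we put $\tau=\sqrt\rho$. Thus $\tau$ is the threshold in both cases. Throughout, we fix either version and any parameters with

$$0\le\varepsilon\le 1/10,\qquad 0<\tau\le 1/200,\qquad 0<\delta\le\tau. \tag{2}$$

We write $\gamma=1-\varepsilon$, $J$ for an all-ones matrix and $\|\cdot\|$ for the spectral norm.

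Let $S(Z)$ have unit diagonal, zeros on $\Omega_0$, and other entries

$$S(Z)_{ij}=\operatorname{sgn}(C_{ij}+Z_{ij})\,(|C_{ij}+Z_{ij}|-\rho W_{ij})_+ .$$

The dual of (1) minimizes over $Z\succeq0$ a convex function $g$ with 1-Lipschitz gradient $S(Z)-\varepsilon I$ (Cui et al. (2016)). Since $I$ is strictly feasible, a dual solution $Z^*$ exists. Every dual solution satisfies

$$\hat R=S(Z^*),\qquad \langle Z^*,\hat R-\varepsilon I\rangle=0 .$$

The thresholded matrix $T=S(0)$ is available without iterating, so we measure progress against

$$\Delta=\|T-\hat R\|_F .$$

**Proposition 1.** *(1) Every dual solution satisfies $\gamma\operatorname{tr}Z^*\le\|T-I\|_F\,\Delta$.*

*(2) For $Z\succeq0$, we have $\|S(Z)-\hat R\|_F^2\le2\{g(Z)-g(Z^*)\}$.*

Part (2) is standard; see Beck and Teboulle (2014). We call $C$ *$p$-admissible* if it is a correlation matrix of order at most $p$ with $C\succ\varepsilon I$ and $\|T-I\|_F\le\sqrt p$. Every such matrix is the sample correlation matrix of some data set.

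## 3. The Algorithms

### 3.1. Spectral rounds

An *entrywise function* of matrices $X^1,\dots,X^r$ is a matrix with entries $\phi(X^1_{ij},\dots,X^r_{ij})$, for an arbitrary $\phi:\mathbb R^r\to\mathbb R$. For a set $\mathcal K$ of matrices, let $\mathcal E(\mathcal K)$ consist of all entrywise functions of its members. Let $\mathcal A(\mathcal K)$ be the algebra that $\mathcal K$ generates under the ordinary product. Define

$$\mathcal H_0=\mathcal E(\{I,C\}),\qquad \mathcal H_{k+1}=\mathcal E(\mathcal A(\mathcal H_k)).$$

Any spectral function of a symmetric matrix is a polynomial in that matrix. One round therefore permits any number of inverses, square roots and projections onto the semidefinite cone. The scalars are unrestricted and may even depend on $\hat R$.

Started in $\mathcal H_0$, APG and ADMM use one round per projection, whatever their step sizes, restarts or penalty parameters. The shift-and-rescale postprocessing of Cui et al. (2016) uses one more.

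### 3.2. Newton rounds

Put $\mathcal N_0=\mathcal H_0$. Let $\mathcal N_{k+1}$ be the smallest set that contains $\mathcal A(\mathcal N_k)$, is closed under entrywise functions, and is closed under left and right multiplication by members of $\mathcal A(\mathcal N_k)$. It is a linear space containing $\mathcal H_{k+1}$.

Consider a nonsingular linear system in one or more matrix unknowns, with right-hand sides in $\mathcal N_{k+1}$. Suppose that its operator is built by sums and compositions from

$$X\mapsto AXB,\qquad X\mapsto H\circ X,\qquad A,B\in\mathcal A(\mathcal N_k),\quad H\in\mathcal N_{k+1}.$$

By the Cayley–Hamilton theorem, its solution lies in $\mathcal N_{k+1}$. The usual generalized Jacobians of soft thresholding and of the semidefinite projection have this form. So do the Hessians of the log-determinant and of entrywise barriers. Hence one round covers an exact semismooth Newton, smoothing Newton or interior-point direction, with any step rule.

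### 3.3. The scope of the two classes

Like the span condition of Nesterov (2004), these definitions restrict the algorithm. They exclude methods that use indices or randomness to treat tied entries differently, such as coordinate descent or a random start. How a linear system or a spectral function is evaluated internally is irrelevant.

Let $k_S(p,\zeta)$ be the least $k$ such that, for every $p$-admissible $C$, some $R\in\mathcal H_k$ satisfies

$$\|R-\hat R\|_F\le\zeta\Delta .$$

Define $k_N(p,\zeta)$ in the same way with $\mathcal N_k$. The matrix $R$ need not be feasible.

## 4. Complexity Bounds

Below, $c>0$ and $p_0$ are absolute constants.

**Theorem 1.** *Assume (2), $p\ge p_0$ and $0<\zeta\le1/2$. Then*

$$k_N(p,\zeta)\ge c\min\{p^{1/3},\ p^{1/5}\zeta^{-2/5}\}.$$

*If also $\zeta\le p^{-2}$, then*

$$k_N(p,\zeta)\ge c\min\{p,\ p^{1/3}\log^{2/3}(1/\zeta)\}.$$

So no method in the Newton class has an iteration bound polylogarithmic in $p$, however fast its local convergence. For spectral rounds the answer is sharp.

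**Theorem 2.** *Assume (2), $p\ge p_0$ and $0<\zeta\le1/2$. Then*

$$c\min\{p,\sqrt p/\zeta\}\le k_S(p,\zeta)\le\min\{2p,\ 3\sqrt p/\zeta\}.$$

*The bound $3\sqrt p/\zeta$ is attained by the dual APG algorithm started at zero.*

Thus APG is optimal in its class, up to a constant, for $p^{-1/2}\le\zeta\le1/2$. The bound $2p$ says that $\hat R\in\mathcal H_{2p}$; it does not say how to find the scalars. Since $k_N\le k_S$, both counts have order $p$ when $\zeta\le e^{-p}$.

Theorem 1 of Cui et al. (2016) bounds the dual gap from a zero start by $2\|Z^*\|_F^2/(k+1)^2$. Spectral rounds cannot improve this order, even if the Frobenius norm is replaced by the larger trace norm.

**Corollary 1.** *Assume (2). For every $k\ge1$ there is a positive definite correlation matrix of order $1920k$ for which every positive semidefinite $Z\in\mathcal H_k$ and every dual solution $Z^*$ satisfy*

$$g(Z)-g(Z^*)\ge c\,(\operatorname{tr}Z^*)^2/k^2>0 .$$

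The construction for Theorem 1 spends many variables on imitating linear constraints. It becomes more efficient when such constraints are available. Consider

$$\max\ \langle B,X\rangle\quad\text{s.t. } X_{ii}=1,\quad\langle A_j,X\rangle=0\ \text{ for all } j,\quad X\succeq0. \tag{3}$$

Let $\mathcal G_0$ be the algebra generated by $B$ and the diagonal matrices. Take the smallest subspace that contains $\mathcal G_k$ and is invariant under left and right multiplication by $\mathcal G_k$ and under each map $X\mapsto\langle A_j,X\rangle A_j$. Let $\mathcal G_{k+1}$ be the algebra it generates. This subspace is invariant under projection onto the span of the constraint matrices. As in Section 3.2, an interior-point method started in $\mathcal G_0$ is therefore in $\mathcal G_k$ after $k$ Newton systems.

**Theorem 3.** *For all $n\ge3$ and $k\ge0$ there is a program (3) of order $p=2n(k+2)$ in which $I$ is feasible with value 0, the optimal value is 1, and every feasible $X\in\mathcal G_k$ has value at most $1-(1-2/n)^{k+1}$.*

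Taking $n=5(k+1)$ shows that feasible iterates need $\Omega(\sqrt p)$ rounds to halve the gap. This matches the path-following bound of Nesterov and Nemirovskii (1994) up to a logarithmic factor.

## 5. The Hard Examples

### 5.1. From colored graphs to correlation matrices

A *diagram* is a simple graph without isolated nodes, whose edges are oriented and colored and whose nodes are partitioned into groups, subject to two rules.

- Distinct nodes of a group are at undirected distance at least three.
- The arcs of one color have their tails in one group and their heads in one group.

It follows that arcs of one color are disjoint. Write $e^-$ and $e^+$ for the tail and head of an arc $e$, and $d_a$ for the degree of a node $a$. A *route* is an ordered pair $(e,f)$ of distinct arcs of the same color.

A *certificate* consists of a matrix $X\succeq0$ indexed by nodes, numbers $u_{ef}=u_{fe}$ on routes, and numbers $\sigma_a$ on nodes. We require that $X$ vanish between different groups and on the rows of leaves. With $1_a$ denoting a coordinate vector, put

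$$Y=\operatorname{diag}(\sigma)+\sum_{(e,f)}u_{ef}\,(1_{e^-}1_{f^-}^T-1_{e^+}1_{f^+}^T).$$

After the rows and columns of leaves are deleted, we require $Y\succeq0$ and $\langle X,Y\rangle=0$. Set

$$\nabla_{ef}=X_{e^-f^-}-X_{e^+f^+},$$

and call a route a *source* if $u_{ef}\ne\nabla_{ef}$. The solution of (1) will contain the coefficients $u_{ef}$, while the input will show only the sources.

Let $N$ be a positive multiple of 5. Each arc receives $4N$ variables, indexed as in $\mathbb R^4\otimes\mathbb R^N$. The vectors

$$o=\tfrac12(1,1,1,1),\quad\alpha=\tfrac12(1,1,-1,-1),\quad\beta=\tfrac12(1,-1,1,-1),\quad\psi=\tfrac12(1,-1,-1,1)$$

are orthonormal and form the Klein four-group $K$ under $x\cdot y=2x\circ y$. Their copies $o_e,\alpha_e,\beta_e,\psi_e$ on the arcs are called *symbols*. We say that $\alpha_e$ belongs to $e^-$ and $\beta_e$ belongs to $e^+$. For a set $\Pi$ of ordered pairs of symbols, let

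$$[\Pi]=\operatorname{span}\{xy^T\otimes U:(x,y)\in\Pi,\ U\in\mathbb R^{N\times N}\}.$$

The *base relation* is the equivalence relation whose classes are all the $o_e$, the $\psi_e$ of each color, and the symbols of each node. Let $\Pi_{\rm src}$ be its union with the pairs $(\alpha_e,\alpha_f)$ and $(\beta_e,\beta_f)$ of all sources. Finally, put $P=J_N/N$ and, for each route,

$$D_{ef}=(\alpha_e\alpha_f^T-\beta_e\beta_f^T)\otimes P .$$

**Proposition 2.** *Assume (2). Take a diagram with arc set $E$, a certificate, and a set $\mathcal R$ of routes that contains no source. Suppose that*

$$q^2:=\frac{\sum_{\mathcal R}u_{ef}^2}{\sum_{(e,f)}\nabla_{ef}^2+\frac8N\sum_ad_aX_{aa}^2}>0 .$$

*Then there is a $p$-admissible $C$ of order $p=4N|E|$, with $\Delta>0$, such that:*

*(1) $C$ is an entrywise function of matrices in $[\Pi_{\rm src}]$;*

*(2) every $R$ orthogonal to all $D_{ef}$ with $(e,f)\in\mathcal R$ satisfies $\|R-\hat R\|_F\ge0.98\,q\Delta$.*

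### 5.2. Two diagrams

Fix the number of rounds $k\ge1$.

**Example 1:** (Layers, for Newton rounds). Let $n\ge3$, $\theta=1-2/n$ and $m=50k$. On the set $\{+,-\}\times\{1,\dots,n\}$, consider the pairs $\{(s,a),(s',b)\}$ with $a\ne b$. Call such a pair *inner* if $s=s'$ and *cross* otherwise. There are $n(n-1)$ pairs of each kind.

The diagram has layers $1,\dots,2m$. Each even layer is a copy of the above set and is one group. Each odd layer consists of $n(n-1)$ disjoint *twin* pairs, each of which is a group.

Arcs of *level* $l$ run from layer $l$ to layer $l+1$. For odd $l$, match the twin pairs bijectively with the cross pairs of the next layer. For even $l<2m$, match the inner pairs bijectively with the twin pairs of the next layer. Join each two matched pairs by two disjoint arcs with a color of their own. Every level then has $r=2n(n-1)$ arcs and $r$ routes, and the leaves are the nodes of layer 1.

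Give the routes of level $l$ the value $u_l=\theta^{\lfloor l/2\rfloor}$, and set $u_{2m}=0$. On each group of layer $l$, let $X=x_lJ$, where

$$x_l=\min\{l-1,\ u_l+\dots+u_{2m}\}.$$

Take $\sigma_a=(n-1)(u_{l-1}-u_l)$ on an even layer $l$, and $\sigma_a=0$ on odd layers.

Information enters an even layer through cross pairs and leaves through inner pairs. Passing from one kind to the other takes a product of two new matrices, which a linear solve does not supply. The semidefinite constraint makes the same passage with a relative loss of only $2/n$.

**Example 2:** (A path, for spectral rounds). Let $b=6k$ and $m=96k$. The nodes are $0,\dots,m$, and arc $i$ runs from $i-1$ to $i$. Colors and groups are residues modulo 3. Put $w_i=\min\{i,m-i\}$ and $\varphi(d)=(b-|d|)_+1\{3\mid d\}$. Take

$$X_{ij}=\min\{w_i,w_j\}\,\varphi(i-j),\qquad u_{ij}=\varphi(i-j),\qquad\sigma=0 .$$

Each nonzero off-diagonal band of $X$ is a chain of the kind used by Nesterov (2004). Running order $k$ such chains on the same nodes produces the factor $\sqrt p$.

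## 6. Conclusion

Within the classes of Section 3, the dual APG algorithm is optimal among spectral methods for $p^{-1/2}\le\zeta\le1/2$, and exact Newton steps cannot remove the polynomial dependence on dimension. We have not determined the Newton exponent for SEC. At $\zeta=1/2$ it lies between $1/5$ and $1/2$.

The results concern computing $\hat R$ in the worst case. In the examples for Theorems 1 and 2, $\Delta$ is small, although at least $\tau\zeta^3p^{-14}$. They therefore do not conflict with the observation of Cui et al. (2016) that coarse solutions perform well statistically.

## Appendix

The *section* of $\Pi$ at arcs $(e,f)$ is $\{(x,y)\in K\times K:(x_e,y_f)\in\Pi\}$.

**Lemma 1.** *If $\Pi$ is an equivalence relation, then $[\Pi]$ is an algebra. If every section of $\Pi$ is a subgroup, then $[\Pi]$ is closed under entrywise functions.*

*Proof.* The first claim follows from orthonormality. For the second, $J\in[\Pi]$, and within one block

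$$(xy^T\otimes U)\circ(x'y'^T\otimes U')=\tfrac14(x\cdot x')(y\cdot y')^T\otimes(U\circ U').$$

So $[\Pi]$ is closed under entrywise polynomials. Every function on a finite set agrees with a polynomial. □

**Lemma 2.** *Let $A_{\rm in}$ and $A_{\rm cr}$ be the adjacency matrices of the inner and cross pairs. If $0\le u\le\theta u'$, then*

$$(n-1)(u'-u)I+uA_{\rm in}-u'A_{\rm cr}$$

*is positive semidefinite and annihilates the all-ones vector.*

*Proof.* We have $A_{\rm in}=I_2\otimes(J_n-I_n)$ and $A_{\rm cr}=(J_2-I_2)\otimes(J_n-I_n)$. The eigenvalues are therefore $0$ on the all-ones vector, $2(n-1)u'$, $n(u'-u)$ and $(n-2)u'-nu$. □

**Proof of Proposition 1.** Let $i\ne j$. If $\hat R_{ij}>0$, then

$$-Z^*_{ij}=C_{ij}-\rho W_{ij}-\hat R_{ij}\le T_{ij}-\hat R_{ij}.$$

The case $\hat R_{ij}<0$ is symmetric. Hence $-Z^*_{ij}\hat R_{ij}\le(T_{ij}-\hat R_{ij})\hat R_{ij}$ in all cases, and

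$$\gamma\operatorname{tr}Z^*=-\langle Z^*,\hat R-I\rangle\le\langle T-\hat R,\hat R-I\rangle=\langle T-\hat R,T-I\rangle-\Delta^2 .$$

This gives part (1). Since $g$ is convex with 1-Lipschitz gradient,

$$g(Z)-g(Z^*)\ge\langle\nabla g(Z^*),Z-Z^*\rangle+\tfrac12\|S(Z)-\hat R\|_F^2 .$$

The inner product is nonnegative for $Z\succeq0$, which gives part (2). □

**Proof of Proposition 2.** Scale the certificate so that all entries of $X,u,\sigma$ have modulus at most 1. This does not change $q$. Note that $q\le1$, because $u=\nabla$ on $\mathcal R$, and that $p\ge20$. Put

$$H^2=2\sum_{\mathcal R}u_{ef}^2,\qquad\mu=\tau/p,\qquad\eta=\tau p^{-6}\min\{1,H^2\}/100 .$$

*Step 1: a candidate solution.* Let $A$ and $Q$ be block diagonal of order $N$. The blocks of $A$ are half the adjacency matrix of a 5-cycle, and those of $Q$ are $J_5$. Then $A$ is the identity on the range of $Q$ and has norm $\cos(\pi/5)<0.81$ on its orthogonal complement.

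For each non-leaf node $a$, arrange its symbols in a cycle, or on a single edge if $d_a=2$. Let $F_a$ be the sum of $xy^T$ over ordered pairs of neighboring symbols, and let $v_a$ be the sum of the symbols. Put $\kappa_a=1$ if $d_a=2$ and $\kappa_a=1/2$ otherwise. With sums over non-leaf nodes and over routes, define

$$L_a=\kappa_aF_a\otimes A,\qquad L=\sum_aL_a,\qquad M=2\sum_{(e,f)}(o_eo_f^T-\psi_e\psi_f^T)\otimes J_N,$$

$$G=\sum_{(e,f)}u_{ef}D_{ef}+\sum_a\frac{\sigma_a}{d_a}L_a,\qquad V=2\sum_{a,b}X_{ab}v_av_b^T\otimes P\succeq0 .$$

The nonzero entries of $L_a$ are $\pm\kappa_a/8$, and each row of $L$ has squared norm at most $1/4$. The matrix $M$ has entries 0 and 1. The supports of $L$ and $M$ are disjoint and avoid the diagonal; call their union $\mathcal S$. The matrix $G$ is supported on $\mathcal S$. All entries of $G$ and $V$ have modulus at most 1.

Let $V_{\mathcal S}$ be the restriction of $V$ to $\mathcal S$. By the rules for groups, the block of $V$ at two distinct arcs meeting in $a$ involves only $X_{aa}$. Its block at a route involves only $X_{e^-f^-}$ and $X_{e^+f^+}$. Also,

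$$2(oo^T-\psi\psi^T)\circ\alpha\alpha^T=\tfrac12(\alpha\alpha^T-\beta\beta^T),$$

and the same holds with $\alpha$ and $\beta$ exchanged. Therefore

$$V_{\mathcal S}=\sum_{(e,f)}\nabla_{ef}D_{ef}+\frac4N\sum_aX_{aa}F_a\otimes A,\qquad\|V_{\mathcal S}\|_F\le H/q. \tag{4}$$

For the norm bound, the terms are orthogonal, $\|D_{ef}\|_F^2=2$, $\|F_a\|_F^2\le2d_a$ and $\|A\|_F^2=N/2$. Set

$$\bar R=I-\gamma L+\mu M+\eta G,\qquad\bar T=\bar R-\eta V_{\mathcal S}.$$

Since $\eta\le\mu/4$, both matrices have the same nonzero signs on $\mathcal S$ as $-\gamma L+\mu M$. Moreover, $\|\bar T-I\|_F\le\sqrt p/2+1.5\mu p\le\sqrt p$.

*Step 2: the input.* For $z>0$, let $h(z)=z+\tau$ in the plain version and $h(z)=(z+\sqrt{z^2+4\tau^2})/2$ in the adaptive version. Put $h(-z)=-h(z)$. An input entry $h(z)$ is thresholded to $z$. On $(0,\infty)$, the function $h$ is 1-Lipschitz and $\max\{z,\tau\}\le h(z)\le z+\tau$.

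Let $M'\succeq0$ be the 0–1 matrix indicating that two variables lie on arcs of the same color, possibly the same arc. With $h_a=h(\gamma\kappa_a/8)$, put

$$C^0=(1-\tau)I+\tau M'-\sum_aF_a\otimes\{8h_aA-4\tau(Q-2A)\}.$$

This matrix has unit diagonal. It equals $h(-\gamma L_{ij})$ on the support of $L$ and $\tau$ on the support of $M$. Its other entries are $0$ or $\pm\tau$.

On the range of $Q$, the matrix in braces is the scalar $8h_a-12\tau\in[0,\kappa_a(\gamma-4\tau)]$. On the complement, by (2), its norm is at most

$$0.81(\gamma\kappa_a+16\tau)\le\kappa_a(\gamma-4\tau).$$

The $F_a$ act on orthogonal subspaces and $\|F_a\|=1/\kappa_a$. Hence $C^0\succeq(\varepsilon+3\tau)I$.

Let $C$ have unit diagonal, entries $h(\bar T_{ij})$ on $\mathcal S$, and entries $(1-\mu/\tau)C^0_{ij}$ elsewhere. It differs from $C^0$ by at most $1.5\mu$ in each entry, so $C\succeq(\varepsilon+\tau)I$.

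For $i\ne j$ outside $\mathcal S$, we have $|C_{ij}|+\eta|V_{ij}|\le\tau$, and the entry is either fixed at zero or has threshold at least $\tau$. On $\mathcal S$, no entry is fixed, and $\bar R$ and $\bar T$ have equal signs. Consequently

$$T=S(0)=\bar T,\qquad S(\eta V)=\bar R .$$

In particular, $C$ is $p$-admissible. It is an entrywise function of $I$, $C^0$ and $\bar T$. These lie in $[\Pi_{\rm src}]$, because by (4) the coefficient of $D_{ef}$ in $\bar T$ is $\eta(u_{ef}-\nabla_{ef})$. This proves part (1).

*Step 3: near feasibility.* The subspace spanned by the $o$ and $\psi$ symbols, tensored with $\mathbb R^N$, is invariant under $\bar R$. On it, $\bar R-\varepsilon I=\gamma I+\mu M\succeq0$. On its complement, $\bar R-\varepsilon I=\gamma(I-L)+\eta G$.

The kernel of $I-L$ consists of the vectors $y=\sum_av_a\otimes z_a$ with each $z_a$ in the range of $Q$. The other eigenvalues of $\gamma(I-L)$ are at least

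$$\gamma\min\{0.19,\ 1-\cos(2\pi/p)\}\ge p^{-2}.$$

Since $\sigma_a=Y_{aa}\ge0$, every $y$ in the kernel satisfies

$$y^TGy=\sum_{a,b}Y_{ab}z_a^TPz_b+\sum_a\sigma_az_a^T(I-P)z_a\ge0 .$$

The same calculation gives $\langle V,\bar R-\varepsilon I\rangle=2\eta\langle X,Y\rangle=0$.

Take a unit vector whose component orthogonal to the kernel has norm $s$. Since $\|G\|\le p$, the quadratic form of $\gamma(I-L)+\eta G$ at that vector is at least $p^{-2}s^2-3\eta ps$. Minimizing over $s$ gives

$$\bar R-\varepsilon I\succeq-\tfrac94\eta^2p^4I .$$

*Step 4: comparison with the solution.* Let $\xi=\|\bar R-\hat R\|_F$. Each coordinate of $S$ is nondecreasing and 1-Lipschitz, so

$$\xi^2\le\langle\eta V-Z^*,\bar R-\hat R\rangle\le-\langle Z^*,\bar R-\varepsilon I\rangle\le\tfrac94\eta^2p^4\operatorname{tr}Z^* .$$

Proposition 1 and $\Delta\le\eta p+\xi$ give $\xi^2\le2.5\,\eta^2p^{9/2}(\eta p+\xi)$. Hence

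$$\xi\le\sqrt{2.5}\,\eta^{3/2}p^{11/4}+2.5\,\eta^2p^{9/2}\le p^3\eta^{3/2}\le0.01\,\eta H .$$

Now $\langle\bar R,D_{ef}\rangle=2\eta u_{ef}$. For $R$ as in part (2), Bessel's inequality gives $\|R-\bar R\|_F\ge\eta H$, so $\|R-\hat R\|_F\ge0.99\,\eta H$. This applies in particular to $R=T$. Together with (4), we obtain

$$0.99\,\eta H\le\Delta\le\eta H/q+\xi\le1.01\,\eta H/q. \tag{5}$$

Thus $\Delta>0$, and part (2) follows. □

**Proof of Theorem 1.** We use Example 1. A twin node has at most one neighbor in each adjacent layer, and twins have no common neighbor. So the rules for a diagram hold.

The matrix $X$ is positive semidefinite and vanishes on the leaves. On odd layers $l\ge3$ we have $Y=0$, because $u_l=u_{l-1}$. On even layers, Lemma 2 gives $Y\succeq0$ and $\langle J,Y\rangle=0$. Thus we have a certificate. At level $l$, $\nabla=x_l-x_{l+1}$ has modulus at most 1 and equals $u_l$ if $l>m$. Also $x_l\le m$.

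*The progress of one round.* Obtain an equivalence relation $\Pi_t$ from the base relation by merging the node classes within each layer $l\le t$, and the color classes within each level $l<t$. For odd $t$, let $\Pi_t'$ consist of:

- the pairs in $\Pi_{t+1}$;
- the pairs of symbols whose nodes form a twin pair in layer $t+2$;
- the pairs of symbols whose nodes form a cross pair in layer $t+3$.

In layers $t+2$ and $t+3$, the relation $\Pi_t$ joins only symbols of the same node. Hence $[\Pi'_t]$ is closed under left and right multiplication by $[\Pi_t]$.

We claim that every section of $\Pi_t'$ is a subgroup. At arcs of different levels, the section contains $(o,o)$ and at most one other element, so it is a subgroup. At arcs of the same level, it contains $(o,o)$ and a subset of $\{(\alpha,\alpha),(\beta,\beta),(\psi,\psi)\}$. It is a subgroup unless that subset has exactly two members. The following cases show that this does not happen.

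- For equal arcs, or at levels at most $t$, all three members occur.
- For arcs of different colors at a level above $t$, $(\psi,\psi)$ is absent. Their ends in the odd layer are neither equal nor twins, so a second member is absent.
- For distinct arcs of one color at level $t+1$ or $t+2$, all three occur.
- For distinct arcs of one color at a level at least $t+3$, only $(\psi,\psi)$ occurs. At level $t+3$ this holds because the tails form an inner pair, which is not a cross pair.

By Lemma 1, if $\mathcal N_j\subseteq[\Pi_t]$ with $t$ odd, then $\mathcal N_{j+1}\subseteq[\Pi_t']\subseteq[\Pi_{t+4}]$.

*The remaining error.* Apply Proposition 2 with $\mathcal R$ the routes at levels above $59k$. Since $\Pi_{\rm src}\subseteq\Pi_{m+1}$, we have $\mathcal N_0\subseteq[\Pi'_{m+1}]\subseteq[\Pi_{m+5}]$. Therefore

$$\mathcal N_k\subseteq[\Pi_{m+5+4k}]\subseteq[\Pi_{59k}].$$

This space is orthogonal to $D_{ef}$ for all routes in $\mathcal R$. Those routes fill at least $40k=0.8m$ levels, and $u_l\ge\theta^m$ on each. As $\sum_ad_a\le4mr$,

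$$q^2\ge\frac{0.4\,\theta^{2m}}{1+16m^2/N}.$$

The order of $C$ is at most $16Nmn^2$. If this is at most $p$ and $q\ge1.1\zeta$, then $k_N(p,\zeta)>k$.

For the first bound, take $n=40m$ and let $N$ be the least positive multiple of 5 with $N\ge1280\zeta^2m^2$. Then $\theta^{2m}\ge0.9$ and $1+16m^2/N\le0.2625/\zeta^2$, so $q\ge1.1\zeta$. Here $16Nmn^2=O(k^3+\zeta^2k^5)$, which is at most $p$ for $k\le c\min\{p^{1/3},p^{1/5}\zeta^{-2/5}\}$.

For the second bound, put $\lambda=\log(1/\zeta)$, $N=5$ and $n=\max\{3,\lceil8m/\lambda\rceil\}$. Here $16Nmn^2=O(k+k^3/\lambda^2)$, which is at most $p$ for $k\le c\min\{p,p^{1/3}\lambda^{2/3}\}$. In that case $m\le p/4$. Since $\theta\ge e^{-4/n}$ for $n\ge3$, we have $\theta^m\ge\sqrt\zeta$. Using $\zeta\le p^{-2}$,

$$q\ge0.3\sqrt\zeta/m\ge1.2\sqrt\zeta/p\ge1.2\,\zeta .$$

In both cases take the largest permitted integer $k$, which is at least 1 for $p\ge p_0$. □

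**Proof of Theorem 2.** *Upper bounds.* Let $Z_k$ be the $k$th projected APG iterate from a zero start. Theorem 4.4 of Beck and Teboulle (2009) gives $g(Z_k)-g(Z^*)\le2\|Z^*\|_F^2/(k+1)^2$. By Proposition 1,

$$\|S(Z_k)-\hat R\|_F\le\frac{2\operatorname{tr}Z^*}{k+1}\le\frac{2\sqrt p\,\Delta}{\gamma(k+1)} .$$

Since $S(Z_k)\in\mathcal H_k$, the bound $3\sqrt p/\zeta$ follows.

The algebras $\mathcal A(\mathcal H_j)$ are closed under transposition, so their complexifications are semisimple. A strictly increasing chain of semisimple subalgebras of $\mathbb C^{p\times p}$ has at most $2p$ members (Lichter et al. (2019), Theorem 5). Hence $\mathcal H_j=\mathcal H_{2p}$ for all $j\ge2p$. This subspace contains every $S(Z_k)$, and so it contains their limit $\hat R$.

*Lower bound.* We use Example 2. The matrix $X$ is a Hadamard product of three positive semidefinite kernels, and it vanishes at the two leaves. Between non-leaf nodes $Y=0$, because $u_{i+1,j+1}=u_{ij}$. So we have a certificate. Moreover, $|\nabla_{ij}|\le u_{ij}$, with $\nabla_{ij}=u_{ij}$ when $\min\{i,j\}>m/2$. Every source therefore has $i,j\le54k-1$.

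Now obtain $\Pi_t$ from the base relation by merging, within each group, the nodes numbered at most $t$. Let $\Pi_t'$ also contain the pairs $(\beta_i,\beta_j)$ with $i\equiv j\pmod 3$ and $i,j\le t+1$.

At arcs of different colors, a section of $\Pi_t'$ contains $(o,o)$ and at most one other element. At arcs $i,j$ of one color, it is $\{(x,x):x\in K\}$ if $i=j$ or $i,j\le t+1$, and $\{(o,o),(\psi,\psi)\}$ otherwise. Lemma 1 gives $\mathcal E([\Pi_t])\subseteq[\Pi_t']\subseteq[\Pi_{t+1}]$.

Apply Proposition 2 with $\mathcal R$ the routes having $\max\{i,j\}\ge55k+2$. Since $\Pi_{\rm src}\subseteq\Pi_{54k-1}$, we have $\mathcal H_k\subseteq[\Pi_{55k}]$. This space is orthogonal to $D_{ij}$ for all routes in $\mathcal R$.

Put $\omega=\sum_{d\ge1}\varphi(d)^2\ge9k^3$. Then $\sum_{\mathcal R}u_{ij}^2\ge80k\omega$, $\sum\nabla_{ij}^2\le2m\omega$ and $X_{ii}\le bm/2$. Hence

$$q^2\ge\frac{80k\omega}{2m\omega+4m^3b^2/N}\ge\frac{0.4}{1+768m/N}. \tag{6}$$

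Let $N$ be the least positive multiple of 5 with $N\ge61440\,\zeta^2m$. Then $q\ge1.1\zeta$. The order is $4mN=O(k+\zeta^2k^2)$, which is at most $p$ for $k\le c\min\{p,\sqrt p/\zeta\}$. □

In both proofs the scaled certificate has $H\ge\zeta p^{-2}$. By (5), $\Delta\ge\tau\zeta^3p^{-14}$, as stated in Section 6.

**Proof of Corollary 1.** Take $N=5$ in (6). The order is $1920k$, and $q^2$ is at least a constant times $1/k$. For positive semidefinite $Z\in\mathcal H_k$ we have $S(Z)\in\mathcal H_k$. Propositions 1 and 2 give

$$g(Z)-g(Z^*)\ge\tfrac12(0.98q)^2\Delta^2\ge\tfrac12(0.98q)^2\,\frac{\gamma^2(\operatorname{tr}Z^*)^2}{1920k}.$$

Finally, $Z^*\ne0$ because $\Delta>0$. □

**Proof of Theorem 3.** Index the variables by $k+2$ copies of $\{+,-\}\times\{1,\dots,n\}$. For $j\le k+1$, match the inner pairs of copy $j$ bijectively with the cross pairs of copy $j+1$, and constrain matched entries to be equal. Let $z_j$ be the mean cross entry of $X$ in copy $j$, and take $z_1$ as the objective. Then $I$ has value 0 and $J$ attains the optimal value 1.

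Let $\mathcal D_t$ be the algebra of block diagonal matrices whose blocks after the $t$th are diagonal. Then $\mathcal G_0\subseteq\mathcal D_1$. Allowing also the cross entries of block $t+1$ gives a subspace of $\mathcal D_{t+1}$. This subspace is invariant under multiplication by $\mathcal D_t$ on either side and under every map $X\mapsto\langle A_j,X\rangle A_j$. By induction $\mathcal G_k\subseteq\mathcal D_{k+1}$, so $z_{k+2}=0$ for $X\in\mathcal G_k$.

If $X$ is feasible, its mean inner entry in copy $j\le k+1$ is $z_{j+1}$. Take the inner product of that block with the matrix of Lemma 2 for $u'=1$ and $u=\theta$. This gives $1-z_j\ge\theta(1-z_{j+1})$, and hence $1-z_1\ge\theta^{k+1}$. □

## References

Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M., 2018. Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. 2, 140–178.

Arjevani, Y., Shamir, O., Shiff, R., 2019. Oracle complexity of second-order methods for smooth convex optimization. Math. Program. 178, 327–360.

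Beck, A., Teboulle, M., 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2, 183–202.

Beck, A., Teboulle, M., 2014. A fast dual proximal gradient algorithm for convex minimization and applications. Oper. Res. Lett. 42, 1–6.

Cai, J.-Y., Fürer, M., Immerman, N., 1992. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 389–410.

Cui, Y., Leng, C., Sun, D., 2016. Sparse estimation of high-dimensional correlation matrices. Comput. Statist. Data Anal. 93, 390–403.

Deza, A., Nematollahi, E., Terlaky, T., 2008. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. 113, 1–14.

Fuhlbrück, F., Köbler, J., Verbitsky, O., 2021. Identifiability of graphs with small color classes by the Weisfeiler–Leman algorithm. SIAM J. Discrete Math. 35, 1792–1853.

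Lichter, M., Ponomarenko, I., Schweitzer, P., 2019. Walk refinement, walk logic, and the iteration number of the Weisfeiler–Leman algorithm. arXiv:1905.03008.

Liu, H., Wang, L., Zhao, T., 2014. Sparse covariance matrix estimation with eigenvalue constraints. J. Comput. Graph. Statist. 23, 439–459.

Nesterov, Y., 2004. Introductory Lectures on Convex Optimization. Kluwer.

Nesterov, Y., Nemirovskii, A., 1994. Interior-Point Polynomial Algorithms in Convex Programming. SIAM.

Ouyang, Y., Xu, Y., 2021. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 185, 1–35.

Qi, H., Sun, D., 2006. A quadratically convergent Newton method for computing the nearest correlation matrix. SIAM J. Matrix Anal. Appl. 28, 360–385.

Qian, C., Morris, C., 2026. On the expressive power of GNNs to solve linear SDPs. arXiv:2604.27786.

Todd, M. J., Ye, Y., 1996. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. 62, 233–252.

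Woodworth, B., Srebro, N., 2016. Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems 29.

Xue, L., Ma, S., Zou, H., 2012. Positive-definite $\ell_1$-penalized estimation of large covariance matrices. J. Amer. Statist. Assoc. 107, 1480–1491.
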